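# THE OPTIMAL ORDER OF ACCURACY FOR VARIATIONAL INEQUALITIES WITH UNOBSERVED COMPUTATIONAL ERRORS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic methods for a variational inequality in a Hilbert space of dimension $d$, $2\le d\le\infty$, when every step is perturbed by an unobserved error of norm at most $\delta$. Suppose that the problem is unconstrained, and that its operator is bounded by $M$ near the solution $u_*$ and satisfies $\langle f(x),x-u_*\rangle\ge\alpha\|x-u_*\|^2$. We show that for small $\delta$ the least limiting distance from $u_*$ which any method can guarantee is, up to absolute constants,
$$\min\{d^{1/4}(M\delta/\alpha)^{1/2},\ (M^2\delta/\alpha^2)^{1/3}\}.$$
The first term is attained by a cutting-plane method whose potential is the Wills functional. We also prove matching bounds for general growth conditions, for Lipschitz convex minimization and for tracking a moving minimizer. If $f$ is moreover strongly monotone and $d$ is finite, the optimal order is $(M\delta/\alpha)^{1/2}$.

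*Mathematics Subject Classification*: 65K15, 90C25, 90C60, 52A40.

*Key words and phrases*: Computational error, Cutting-plane method, Lower bound, Variational inequality, Wills functional.

## 1. Introduction

The behavior of gradient-type methods under errors which do not tend to zero has been examined by many authors. We refer to [3, 6, 10, 15, 16] for results of this kind.

Zaslavski [16] proved that the subgradient method for a variational inequality, with each iterate perturbed by at most $\delta$, eventually stays within distance $\epsilon$ of the solution if $\delta$ is of order $\epsilon^4$. This raises the question of how small the attracting neighborhood can be made by *any* method. We answer it, up to absolute constants, in every dimension $d\ge2$.

Let $X$ be a real Hilbert space of dimension $d\le\infty$, and let $B(x,r)$ be the closed ball with center $x$ and radius $r$. We put $1/\sqrt d=0$ if $d=\infty$, and
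$$N(q)=\min\{21q^2,\ 6d\ln(7q)\},\qquad q\ge1 .$$
Given $f:X\to X$ and a closed convex set $C$, the variational inequality asks for $u_*\in C$ with $\langle f(u_*),u-u_*\rangle\ge0$ for all $u\in C$. Except in Remark 2 we take $C=X$. The assumptions of [16] then amount to
$$f(u_*)=0,\qquad \langle f(x),x-u_*\rangle\ge\alpha\|x-u_*\|^2\ \text{ for all }x\in X,\tag{1.1}$$
$$\|f(x)\|\le M\ \text{ for all }x\in B(u_*,R),\tag{1.2}$$
where $\alpha,M,R>0$. Neither continuity nor monotonicity is required. Put $Q=M/\alpha$.

A *method* is a sequence of mappings $S_k:X^{k+1}\to X$, which may depend on $\delta$ and on the parameters of the class of problems. Its *trajectories* are the sequences satisfying
$$x_{k+1}=x_k+S_k(f(x_0),\dots,f(x_k))+e_{k+1},\qquad \|e_{k+1}\|\le\delta.\tag{1.3}$$
The iteration of [16] corresponds to $S_k=-\tau_kf(x_k)$. A method has unlimited memory and exact internal arithmetic. It cannot read off $x_k$ and thereby cancel the errors, so these accumulate. The *best accuracy* for a class of mappings is
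$$\inf_{\text{methods}}\ \sup\ \limsup_{k\to\infty}\|x_k-u_*\|,$$
where the supremum is over the class and over all trajectories with $\|x_0-u_*\|\le R/4$.

Call a sequence $\{v_k\}$ *slow* if $\|v_{k+1}-v_k\|\le\delta$ for all $k$. Let $y_k$ be the sum of the first $k$ intended steps in (1.3), and let $v_k=u_*-x_0-e_1-\dots-e_k$. Then
$$y_0=0,\qquad x_k-u_*=y_k-v_k,\qquad \{v_k\}\text{ is slow}.\tag{1.4}$$
Thus a method is an arbitrary rule for choosing points $y_k$, from the answers received so far, in pursuit of a solution which moves with speed at most $\delta$.

Our main result is the following.

**Theorem 1.1.** *Let $2\le d\le\infty$, $R\le Q/8$,*
$$r=\min\{d^{1/4}(Q\delta)^{1/2},\ (Q^2\delta)^{1/3}\},$$
*and let $\delta$ be so small that $2^{13}r\le R$. Then the best accuracy for the mappings satisfying (1.1) and (1.2) lies between $r/32$ and $2^{13}r$. Moreover, some method guarantees $\|x_k-u_*\|\le2^{13}r$ for all $k\ge\lceil\log_2(R/r)\rceil N(Q/r)$.*

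The first term in $r$ is the smaller one exactly when $d<(Q/\delta)^{2/3}$.

**Remark 1.** No choice of step sizes lets the subgradient method improve on the second term, even in the plane. Let $f(0)=0$. For $x\ne0$ obtain $f(x)$ by rotating $x$ through the angle $\arccos(\min\{\|x\|,R\}/Q)$ and scaling it to length $M\max\{1,\|x\|/R\}$. Then (1.1) and (1.2) hold with $u_*=0$. For every $\tau$ we have $\|x-\tau f(x)\|\ge\phi(\|x\|)$, where $\phi(t)=t(1-\min\{t,R\}^2/Q^2)$ is increasing. If $r_1=(Q^2\delta)^{1/3}\le R/4$, then $\phi(r_1)=r_1-\delta$. Hence, starting from $\|x_0\|=r_1$, outward errors keep $\|x_k\|\ge r_1$ forever.

We obtain Theorem 1.1 from a result on general growth conditions. Let $\psi:(0,R]\to(0,\infty)$ be nondecreasing, with $\psi(t)\le t$. Consider the mappings for which
$$f(x)\ne0,\quad \langle f(x),x-u_*\rangle\ge\psi(\|x-u_*\|)\,\|f(x)\|\quad\text{if }0<\|x-u_*\|\le R,\tag{1.5}$$
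and put
$$\Delta(t)=\max\{\psi(t)/\sqrt d,\ \psi(t)^2/t\}.$$

**Theorem 1.2.** (i) *Let $0<\epsilon\le R$ and $\delta\le2^{-16}\Delta(t)$ for all $t\in[\epsilon/32,R/32]$. Let $q$ be the supremum of $24t/\psi(t)$ on this interval. Then there is a method such that (1.5) and $\|x_0-u_*\|\le R/4$ imply*
$$\|x_k-u_*\|\le\epsilon\ \text{ for all }k\ge\lceil\log_2(R/\epsilon)\rceil N(q).$$

(ii) *Let $d\ge2$ and $\psi(s)\le s/5$ for all $s$. If $\delta\ge10\Delta(t)$ for some $t\in(0,R]$, then the best accuracy for the class (1.5) is at least $t/8$.*

Thus, when $d\ge2$ and $\psi(s)\le s/5$, the largest error compatible with accuracy $\epsilon$ is $\inf_{t\ge\epsilon}\Delta(t)$, up to absolute factors in $\delta$ and $\epsilon$.

**Remark 2.** Part (i) uses (1.5) only for the answers actually received, and so it covers the constrained setting of [16]. There the inequality in (1.1) is assumed only within a distance $\bar r$ of $C$, and the projection $P_C(x)$ is replaced by a point $p$ with $\|p-P_C(x)\|\le\delta$. Let $16\delta\le\min\{\bar r,\bar r^2/R\}$. Use the answer $f(x)$ if $\|x-p\|\le\bar r/2$, and the answer $x-p$ otherwise. In the second case, for $x\in B(u_*,R)$,
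$$\langle x-p,x-u_*\rangle\ge(\|x-p\|-\delta)^2-\delta R\ge\|x-p\|^2/2 .$$
Hence the answers satisfy (1.5) with $\psi(t)=\min\{t^2/Q,\bar r/4\}$, and the accuracy $2^{13}r$ is attained for all sufficiently small $\delta$.

The next theorem needs no growth condition.

**Theorem 1.3.** *Let $1\le d\le\infty$, $0<\delta\le R$ and $\omega=\min\{\sqrt d\,\delta,\sqrt{R\delta}\}$.*

(i) *There is a method with the following property. If $\|f\|\le M$ on $B(x_0,3R)$, then after $T\le N(R/\omega)$ evaluations it produces weights $\lambda_k\ge0$ with sum $1$ such that*
$$\sum_{k<T}\lambda_k\langle f(x_k),x_k-u\rangle\le2^9M\omega\ \text{ for all }u\in B(x_0,R).$$
*In particular, if $f(x)\in\partial F(x)$ for a convex function $F$ with a minimizer in $B(x_0,R)$, then $\min_{k<T}F(x_k)-\min F\le2^9M\omega$.*

(ii) *There are a convex $M$-Lipschitz function $F$, minimized at $0$, and a selection $f$ of $\partial F$ such that every method has a trajectory with $\|x_0\|\le R$ and*
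$$F(x_k)-\min F=\langle f(x_k),x_k\rangle\ge M\omega/\sqrt2\ \text{ for all }k\ge0 .$$

The mappings used for the lower bound of Theorem 1.1 need not be monotone. This matters, since in finite dimension strong monotonicity removes the factor $d^{1/4}$.

**Theorem 1.4.** *Let $2\le d<\infty$, $R\le Q/8$ and $\delta\le R^3/(4Q^2)$. Consider the mappings which satisfy (1.1), (1.2) and $\langle f(x)-f(y),x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y$. Their best accuracy lies between $\frac13\sqrt{Q\delta}$ and $2\sqrt{Q\delta}$.*

The method of Theorem 1.4 keeps a table of size exponential in $d$, and we give no bound on the time of its last inaccurate iterate.

Through (1.4) our results also apply to time-varying problems.

**Corollary 1.5.** *Let $2\le d\le\infty$, $\kappa=L/\alpha\ge100$ and $R\ge\kappa\delta$. Let $F_0,F_1,\dots$ be $\alpha$-strongly convex functions with $L$-Lipschitz gradients, whose minimizers $v_k$ form a slow sequence with $\|v_0\|\le R$. Consider deterministic algorithms which start at $y_0=0$ and choose $y_{k+1}$ from $\nabla F_0(y_0),\dots,\nabla F_k(y_k)$. The least worst-case value of $\limsup\|y_k-v_k\|$ is, up to absolute constants,*
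$$\delta\sqrt{\kappa\min\{\kappa,d\}}.$$

Madden, Becker and Dall'Anese [8] found the tracking error $(\kappa+1)\delta/2$ for gradient descent. They also proved a lower bound of order $\sqrt\kappa\,\delta$ in $\ell^2$, and attained it by a method which evaluates gradients of earlier objectives at new points. Corollary 1.5 concerns the case where only the current objective is available.

The dimension-free upper bounds above rest on a classical argument, which we use in the form given by Zinkevich [17]. The main new point is the dependence on $d$. A standard cutting-plane method takes about $d\log(1/\delta)$ steps, during which an error of order $d\delta\log(1/\delta)$ accumulates. Theorem 1.3 shows that only $\sqrt d\,\delta$ has to be paid for it.

Several ingredients come from earlier work. Alternately cutting and inflating a set of candidates is the recursion of set-membership estimation [1]. Our potential is the Wills functional [14] in Hadwiger's integral form [5]. Its closest algorithmic relatives are the volumes and centroids of parallel bodies in [4], and the mean width and Steiner point in [2, 9]. The weights $\lambda_k$ are accuracy certificates in the sense of [11]. Lemma 2.3 is a moving version of the resisting oracle of Nemirovsky and Yudin [12], to whom the majority selection in Section 3 is also due.

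We count only evaluations of $f$, and we have not optimized the constants. Auxiliary results are collected in Section 2. Theorem 1.2 is proved in Section 3, Theorem 1.1 and Corollary 1.5 in Section 4, and Theorems 1.3 and 1.4 in Sections 5 and 6.

## 2. Auxiliary Results

We need Grünbaum's inequality for log-concave densities (see [7]).

**Proposition 2.1.** *Let $\mu$ be a probability measure on $\mathbb R^d$ with a log-concave density. Every closed half-space containing the barycenter of $\mu$ has measure at least $1/e$.*

For a nonempty compact convex set $K\subset\mathbb R^d$ put
$$V_K(x)=\tfrac12\operatorname{dist}(x,K)^2,\qquad W(K)=(2\pi)^{-d/2}\int e^{-V_K(x)}\,dx .$$
Let $\mu_K$ be the probability measure with density proportional to $e^{-V_K}$, and let $c(K)$ be its barycenter. The function $V_K$ is convex, and its gradient $x-P_K(x)$ is $1$-Lipschitz. We put $W(\emptyset)=0$.

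**Lemma 2.1.** *Let $K\subset\mathbb R^d$ be nonempty, compact and convex, and let $s>0$. Then:*

(a) $W(K)\ge1$ *and* $c(K)\in K$;

(b) $W(K+B(0,s))\le e^{s\sqrt d}\,W(K)$;

(c) *if $\|g\|\le1$ and $K'=\{v\in K:\langle g,c(K)-v\rangle\ge4\}$, then $W(K')\le\frac45W(K)$;*

(d) $\ln W(B(0,s))\le\min\{s\sqrt d,\ \frac d2(1+\ln(1+s^2/d))\}$.

*Proof.* Write $V=V_K$, $\mu=\mu_K$ and $c=c(K)$. For all $x$ and $z$,
$$V(x-z)\le V(x)-\langle z,\nabla V(x)\rangle+\|z\|^2/2 .$$
Changing signs, exponentiating and integrating in $x$, we obtain
$$\int e^{\langle z,\nabla V\rangle}\,d\mu\le e^{\|z\|^2/2}.\tag{2.1}$$
Expansion at $z=0$ gives $\int\nabla V\,d\mu=0$ and $\int\langle z,\nabla V\rangle^2d\mu\le\|z\|^2$. Therefore
$$c=\int P_K(x)\,d\mu(x)\in K,\qquad \int\operatorname{dist}(x,K)^2\,d\mu(x)\le d.\tag{2.2}$$
Since $W$ is monotone under inclusion and equals $1$ on singletons, (a) follows.

Let $K_s=K+B(0,s)$. Then $\operatorname{dist}(x,K_s)=\max\{\operatorname{dist}(x,K)-s,0\}$. Differentiating under the integral and applying (2.2) to $K_s$, we get
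$$\frac{d}{ds}\ln W(K_s)=\int\operatorname{dist}(x,K_s)\,d\mu_{K_s}(x)\le\sqrt d .$$
This proves (b).

In (c) we may assume that $K'\neq\emptyset$. By (2.1) with $z=2g$ and Markov's inequality, $\mu\{\langle g,\nabla V\rangle>2\}\le e^{-2}$. By Proposition 2.1 the set
$$A=\{x:\ \langle g,x-c\rangle\ge0,\ \langle g,x-P_K(x)\rangle\le2\}$$
therefore has $\mu(A)\ge e^{-1}-e^{-2}$. If $x\in A$ and $v\in K'$, then $\langle g,P_K(x)-v\rangle\ge2$. Since $v\in K$, it follows that
$$\|x-v\|^2\ge\|x-P_K(x)\|^2+\|P_K(x)-v\|^2\ge2V(x)+4 .$$
Thus $V_{K'}\ge V+2$ on $A$, while $V_{K'}\ge V$ everywhere. Consequently
$$W(K')/W(K)\le1-(e^{-1}-e^{-2})(1-e^{-2})<4/5 .$$

The first bound in (d) is (b) with $K=\{0\}$. For the second, put $D=\operatorname{dist}(x,B(0,s))$. By the Cauchy–Schwarz inequality,
$$\|x\|^2\le(D+s)^2\le(D^2+d)(1+s^2/d).$$
Hence $D^2\ge\|x\|^2/(1+s^2/d)-d$, and integration gives the bound. Lemma 2.1 is proved. ∎

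**Lemma 2.2.** *Let $0<m\le\rho$ and*
$$\delta\le2^{-9}\max\{m/\sqrt d,\ m^2/\rho\}.\tag{2.3}$$
*There is a procedure which starts at $y_0=0$, receives an arbitrary $g_k\in B(0,1)$ after choosing $y_k$, and stops after $T\le N(\rho/m)$ answers. It satisfies $\|y_k\|\le2\rho$ and $\delta T\le\rho/24$. It returns weights $\lambda_0,\dots,\lambda_{T-1}\ge0$ with sum $1$ such that*
$$\sum_{k<T}\lambda_k\langle g_k,y_k-v_k\rangle\le m\tag{2.4}$$
*for every slow sequence with $\|v_0\|\le\rho$.*

*Proof.* Put $q=\rho/m$. We distinguish two cases.

*Case 1: $d\le q^2$.* Rescale lengths so that $m=4$ and $\rho=4q$. Then (2.3) reads $\delta\sqrt d\le2^{-7}$. Put $K_0=B(0,\rho)$ and
$$y_k=c(K_k),\qquad K_k'=\{v\in K_k:\langle g_k,y_k-v\rangle\ge m\},\qquad K_{k+1}=K_k'+B(0,\delta).$$
By symmetry $y_0=0$. Stop at the first $T$ for which $K'_{T-1}=\emptyset$. By Lemma 2.1 (b) and (c),
$$W(K_{k+1})\le\tfrac45e^{1/128}W(K_k)\le e^{-1/5}W(K_k).$$
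In view of (a), the procedure stops and $T\le1+5\ln W(K_0)$. By (d) and the inequality $e(1+16q^2)\le49q^2$,
$$T\le21q\sqrt d\le21q^2,\qquad T\le6d\ln(7q).$$
In particular $\delta T\le21\rho/512\le\rho/24$, and $y_k\in K_k\subset B(0,\rho+k\delta)\subset B(0,2\rho)$.

The slow sequences $(v_0,\dots,v_{T-1})$ with $\|v_0\|\le\rho$ form a compact convex set. If one of them satisfied $\langle g_k,y_k-v_k\rangle\ge m$ for all $k<T$, then by induction $v_k\in K_k'$ for all $k<T$, which is impossible. Hence
$$\max_{v}\min_{k<T}\langle g_k,y_k-v_k\rangle<m .$$
The minimax theorem yields weights, depending only on the $y_k$ and $g_k$, which satisfy (2.4).

*Case 2: $d>q^2$.* Now (2.3) reads $\delta\le2^{-9}m^2/\rho$. Put
$$T=\lceil2q^2\rceil,\qquad\lambda_k=1/T,\qquad y_{k+1}=P_{B(0,2\rho)}(y_k-mg_k).$$
Then $T\le3q^2\le N(q)$ and $\delta T\le\rho/24$, so that $v_0,\dots,v_T\in B(0,2\rho)$. Therefore
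$$\begin{aligned}\|y_{k+1}-v_{k+1}\|^2&\le\|y_{k+1}-v_k\|^2+8\rho\delta\\&\le\|y_k-v_k\|^2-2m\langle g_k,y_k-v_k\rangle+m^2+8\rho\delta .\end{aligned}$$
Summing, we see that the left side of (2.4) is at most $(\rho^2/T+m^2+8\rho\delta)/(2m)\le m$. Lemma 2.2 is proved. ∎

The remaining two lemmas are used for the lower bounds. Given orthonormal vectors $b_i$, we write $x^i=\langle x,b_i\rangle$.

**Lemma 2.3.** *Let $b_1,\dots,b_n$ be orthonormal, let $Y$ be their span and let $\eta>0$. To every sequence $\{y_k\}\subset X$ one can assign points $c_k,v_k\in Y$, indices $i_k$ and signs $\sigma_k$ with the following properties:*

(a) *$c_0=0$, and $c_k,i_k,\sigma_k$ depend only on $y_0,\dots,y_k$;*

(b) *$|v_{k+1}^i-v_k^i|\le\eta$ and $|v_k^i-c_k^i|\le n\eta$ for all $i$ and $k$;*

(c) *$i_k$ is the least index maximizing $|y_k^i-v_k^i|$, and $\sigma_k(y_k^{i_k}-v_k^{i_k})\ge n\eta$.*

*Proof.* Put $c_0=0$ and $l_0^i=n\eta$. At time $k$ let $i_k$ be the least index maximizing
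$$D_k^i=|y_k^i-c_k^i|+l_k^i .$$
Let $\sigma_k$ be the sign of $y_k^{i_k}-c_k^{i_k}$, taken to be $1$ at zero. Put
$$c_{k+1}^i=c_k^i-\sigma_kl_k^i,\quad l_{k+1}^i=\eta\qquad\text{if }i=i_k,$$
$$c_{k+1}^i=c_k^i,\quad l_{k+1}^i=\min\{l_k^i+\eta,\ n\eta\}\qquad\text{if }i\ne i_k .$$
Then (a) holds. Some index was not selected at any of the $n-1$ times preceding $k$, and for it $l_k^i=n\eta$. Hence $D_k^{i_k}\ge n\eta$.

Define $v_k^i=c_k^i-\sigma_jl_k^i$, where $j$ is the first time $j\ge k$ with $i_j=i$. If there is no such time, put $v_k^i=c_k^i$. Clearly $|v_k^i-c_k^i|\le l_k^i\le n\eta$. If $i\ne i_k$, then $|v_{k+1}^i-v_k^i|\le l_{k+1}^i-l_k^i\le\eta$. If $i=i_k$, then $v_k^i=c_{k+1}^i$, so $|v_{k+1}^i-v_k^i|\le l_{k+1}^i=\eta$. This proves (b).

Finally, $|y_k^i-v_k^i|\le D_k^i$ for all $i$, and $\sigma_k(y_k^{i_k}-v_k^{i_k})=D_k^{i_k}$. This gives (c). Lemma 2.3 is proved. ∎

**Lemma 2.4.** *Let $d\ge2$, $0<m\le t/5$ and $\delta\ge10\max\{m/\sqrt d,m^2/t\}$, and let $\theta$ be a positive function on $[t,\infty)$. For every method there exist unit vectors $g_k$, numbers $h_k\ge t$ and a slow sequence $\{v_k\}$ with $\|v_0\|\le t/4$ for which the following holds. Let $y_k$ be the points which the method produces from the answers $\theta(h_k)g_k$. Then the points $z_k=y_k-v_k$ are pairwise distinct, $\limsup\|z_k\|\ge t/8$, and for every $k$*
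$$\|z_k\|\le3h_k/4,\qquad h_k\le2\|z_k\|+t,\tag{2.5}$$
$$\text{either }\ h_k=t\text{ and }\langle g_k,z_k\rangle\ge m,\quad\text{ or }\ \langle g_k,z_k\rangle\ge h_k/4 .\tag{2.6}$$

*Proof.* Put $n=\min\{d-1,\lfloor t^2/(25m^2)\rfloor\}\ge1$ and $\eta=m/n$. Since $n\ge\min\{d/2,t^2/(50m^2)\}$,
$$\eta\sqrt{n+1}\le m\sqrt{2/n}\le\delta .\tag{2.7}$$
Fix orthonormal vectors $b_0,\dots,b_n$, and apply Lemma 2.3 to $b_1,\dots,b_n$. When the method has chosen $y_k$, put $h_k=\max\{t,2\|y_k-c_k\|\}$ and
$$g_k=\sigma_kb_{i_k}\ \text{ if }h_k=t,\qquad g_k=\frac{y_k-c_k}{\|y_k-c_k\|}\ \text{ if }h_k>t .$$
By Lemma 2.3 (a), this defines all the points $y_k$ and all the answers recursively. Let $\{\bar v_k\}\subset Y$ be the resulting sequence from parts (b) and (c) of that lemma.

For each of the two signs choose successively numbers $\zeta_k^\pm\in[t/8,\ t/8+\min\{\eta,t/56\}]$ so that the numbers $y_k^0\mp\zeta_k^\pm$, $k\ge0$, are pairwise distinct. Put $v_k^\pm=\bar v_k\pm\zeta_k^\pm b_0$. Both sequences are slow by (2.7), and
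$$\|v_k^\pm-c_k\|^2\le nm^2+t^2/49\le t^2/16 .\tag{2.8}$$
Since $\|v_k^+-v_k^-\|\ge t/4$, one of the two sequences is at distance at least $t/8$ from $y_k$ infinitely often. Call it $\{v_k\}$.

The points $z_k$ are distinct by the choice of $\zeta_k^\pm$. Inequality (2.8) gives $\|v_0\|\le t/4$ and (2.5). If $h_k=t$, then $\langle g_k,z_k\rangle\ge n\eta=m$ by Lemma 2.3 (c). If $h_k>t$, then (2.8) gives $\langle g_k,z_k\rangle\ge h_k/2-t/4\ge h_k/4$. Lemma 2.4 is proved. ∎

## 3. Proof of Theorem 1.2

(i) The method works in stages. We first describe a stage with parameter $\rho\in[\epsilon/4,R/4]$. Number its iterates from $0$, use the notation (1.4), and assume that $\|x_0-u_*\|\le\rho$.

Put $t=\rho/8$ and $m=\psi(t)/3$. Then $m\le\rho\le qm$ and
$$\max\{m/\sqrt d,\ m^2/\rho\}\ge\Delta(t)/72\ge2^9\delta .$$
Run the procedure of Lemma 2.2 with $g_k=f(x_k)/\|f(x_k)\|$, where $g_k=0$ if $f(x_k)=0$. It stops after $T\le N(q)$ answers, and
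$$\|x_k-u_*\|\le\|y_k\|+\|v_k\|\le4\rho\le R\quad\text{for }k<T.\tag{3.1}$$

Let $G=\{k<T:\|x_k-u_*\|<t\}$. By (1.5) and (3.1), every number $\langle g_k,y_k-v_k\rangle$ is nonnegative, and it is at least $\psi(t)=3m$ if $k\notin G$. By (2.4), the total weight of $G$ is at least $2/3$. Moreover,
$$\|y_k-v_T\|\le t+\delta T\le\rho/6\quad\text{for }k\in G.\tag{3.2}$$

The method now selects an index $j<T$ for which the set $\{k<T:\|y_k-y_j\|\le\rho/3\}$ has weight greater than $1/2$. This requires only the points $y_k$ and the weights. Such an index exists, because by (3.2) every $j\in G$ qualifies. The selected set meets $G$, so (3.2) gives $\|y_j-v_T\|\le\rho/2$. The stage ends with the step to $y_T=y_j$, and then
$$\|x_T-u_*\|\le\rho/2 .\tag{3.3}$$

Run consecutive stages with the parameters $\rho_i=\frac14\max\{2^{-i}R,\epsilon\}$, $i=0,1,\dots$. By (3.3) and induction, stage $i$ starts within distance $\rho_i$ of $u_*$. If $i\ge\lceil\log_2(R/\epsilon)\rceil$, then $4\rho_i=\epsilon$, and by (3.1) all iterates of the stage lie in $B(u_*,\epsilon)$. Since each stage takes at most $N(q)$ steps, (i) follows.

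(ii) Fix a method and apply Lemma 2.4 with $m=\psi(t)$ and $\theta=1$. Put $u_*=0$, $f(z_k)=g_k$, and $f(x)=x$ at all other points. This is consistent because the $z_k$ are distinct, and $f(0)=0$ because they are nonzero by (2.6). The sequence $x_k=z_k$ is a trajectory, with errors $e_{k+1}=v_k-v_{k+1}$ and $\|x_0\|\le R/4$.

It remains to check (1.5) at the points $z_k\in B(0,R)$. In the first case of (2.6) we have $\|z_k\|\le t$, so $\langle g_k,z_k\rangle\ge\psi(t)\ge\psi(\|z_k\|)$. In the second case (2.5) gives $\langle g_k,z_k\rangle\ge\|z_k\|/3\ge\psi(\|z_k\|)$. Theorem 1.2 is proved. ∎

## 4. Proofs of Theorem 1.1 and Corollary 1.5

*Proof of Theorem 1.1.* Conditions (1.1) and (1.2) imply (1.5) with $\psi(t)=t^2/Q$. For this function
$$\Delta(t)=\max\{t^2/(Q\sqrt d),\ t^3/Q^2\},\qquad\Delta(r)=\delta,$$
and $\Delta(st)\ge s^2\Delta(t)$ for $s\ge1$. Hence Theorem 1.2 (i) applies with $\epsilon=2^{13}r$ and $q=24Q/(2^8r)\le Q/r$. This gives the upper bound and the number of steps.

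For the lower bound put $t=r/4$, so that $10\Delta(t)\le\delta$. Apply Lemma 2.4 with $m=t^2/Q$ and $\theta(h)=\max\{M,3\alpha h\}$. Put $u_*=0$, $f(z_k)=\theta(h_k)g_k$, and $f(x)=\alpha x$ at all other points.

In the two cases of (2.6) we have, respectively,
$$\langle f(z_k),z_k\rangle\ge Mm=\alpha h_k^2,\qquad\langle f(z_k),z_k\rangle\ge3\alpha h_k^2/4 .$$
By (2.5) both quantities are at least $\alpha\|z_k\|^2$, so (1.1) holds. If $\|z_k\|\le R$, then $3\alpha h_k\le3\alpha(2R+t)\le8\alpha R\le M$, so (1.2) holds. As before, $\{z_k\}$ is a trajectory with $\|z_0\|\le R/4$, and $\limsup\|z_k\|\ge r/32$. Theorem 1.1 is proved. ∎

*Proof of Corollary 1.5.* Put $\gamma=2\sqrt\kappa/(\kappa+1)\le1/5$ and $t_0=\delta\min\{\sqrt d/\gamma,\gamma^{-2}\}$. Since $1\le\gamma\sqrt\kappa\le2$, it suffices to show that the optimal error has order $t_0$.

For $a=\nabla F_k(y_k)$ and $z=y_k-v_k$ we have the standard inequality [13, Theorem 2.1.12]
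$$(\alpha+L)\langle a,z\rangle\ge\|a\|^2+\alpha L\|z\|^2 .\tag{4.1}$$
Its right side is at least $2\sqrt{\alpha L}\,\|a\|\|z\|$. Hence the answers satisfy (1.5) with $\psi(t)=\gamma t$, for which $\Delta(t)=\delta t/t_0$. The proof of Theorem 1.2 (i) uses nothing else about them. Applied with $\epsilon=2^{21}t_0$ and with $\max\{4R,\epsilon\}$ in place of $R$, it gives the upper bound.

Conversely, apply Lemma 2.4 with $t=t_0/10$, $m=\gamma t$ and $\theta(h)=\sqrt{\alpha L}\,h$. Then $\|v_0\|\le R$, $\|z_k\|\le h_k$ and $\langle g_k,z_k\rangle\ge\gamma h_k$. Since $(\alpha+L)\gamma=2\sqrt{\alpha L}$, the vectors $a_k=\theta(h_k)g_k$ and $z_k$ satisfy (4.1). Equivalently,
$$\|a_k-\tfrac{L+\alpha}2z_k\|\le\tfrac{L-\alpha}2\|z_k\| .$$
Thus $a_k=H_kz_k$, where $H_k=\frac{L+\alpha}2I+s_kU_k$, $0\le s_k\le\frac{L-\alpha}2$, and $U_k$ is an orthogonal reflection or the identity. The operator $H_k$ is self-adjoint and $\alpha I\le H_k\le LI$. The quadratic functions $F_k(y)=\frac12\langle H_k(y-v_k),y-v_k\rangle$ produce the answers $a_k$, and $\limsup\|y_k-v_k\|\ge t_0/80$. Corollary 1.5 is proved. ∎

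## 5. Proof of Theorem 1.3

(i) Put $m=2^9\omega$. If $m>R$, take $T=1$. Otherwise (2.3) holds with $\rho=R$, and we apply Lemma 2.2 with $g_k=f(x_k)/\max\{M,\|f(x_k)\|\}$. Since $\|x_k-x_0\|\le\|y_k\|+k\delta\le3R$, in fact $g_k=f(x_k)/M$.

For $u\in B(x_0,R)$ the sequence $v_k=u-x_0-e_1-\dots-e_k$ is slow, $\|v_0\|\le R$, and $y_k-v_k=x_k-u$. Hence (2.4) is the required inequality. The assertion about $F$ follows from $F(x_k)-F(u)\le\langle f(x_k),x_k-u\rangle$.

(ii) Put $n=\min\{d,\lfloor R/\delta\rfloor\}$ and $\eta=\delta/\sqrt n$. Fix orthonormal vectors $b_1,\dots,b_n$ and let
$$F(x)=M\max_{i\le n}|x^i| .$$
Put $f(x)=M\operatorname{sign}(x^i)b_i$, where $i$ is the least maximizing index, and $f(x)=0$ if $F(x)=0$.

Give the method the answers $M\sigma_kb_{i_k}$ of Lemma 2.3, and put $x_k=y_k-v_k$. By part (c) of that lemma these answers equal $f(x_k)$. By part (b), $\{x_k\}$ is a trajectory and $\|x_0\|\le n^{3/2}\eta=n\delta\le R$. Finally,
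$$F(x_k)=\langle f(x_k),x_k\rangle\ge Mn\eta=M\sqrt n\,\delta\ge M\omega/\sqrt2 .$$
Theorem 1.3 is proved. ∎

## 6. Proof of Theorem 1.4

Put $r_0=\sqrt{3Q\delta}$. The assumptions give $\delta\le2^{-11}Q$ and $Q\delta\le R^2/32$. Hence
$$r_0+5\delta\le2\sqrt{Q\delta}\le R/2 .\tag{6.1}$$

*The upper bound.* Partition $B(0,M)$ into finitely many cells of diameter at most $\alpha\delta$. We say that $x$ visits the cell containing $f(x)$. By strong monotonicity, two visitors of the same cell are within distance $\delta$ of each other.

The method stores a vector $w$ for every cell visited so far. On receiving $f(x_k)$ it does the following.

1. If $k\ge1$, it subtracts $(\delta/M)f(x_k)$ from the vector of the cell visited by $x_{k-1}$.
2. If $x_k$ visits a new cell, it assigns to that cell the vector $-\alpha R^2M^{-2}f(x_k)$.
3. It takes as its step the vector of the cell visited by $x_k$.

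For the analysis let $u_*=0$. The *aim* of a cell is $p=\xi+w$, where $\xi$ is its first visitor. We show by induction that all iterates lie in $B(0,R)$ and all aims lie in $B(0,R-2\delta)$.

By (1.1) and (1.2), the aim of a new cell satisfies
$$\|p\|^2\le(1-2R^2/Q^2)\|\xi\|^2+R^4/Q^2\le R^2(1-R^2/Q^2).$$
Thus $\|p\|\le R-R^3/(2Q^2)\le R-2\delta$.

If step $k$ uses a cell with aim $p$, then $\|x_k-\xi\|\le\delta$, and therefore
$$\|x_{k+1}-p\|\le2\delta .\tag{6.2}$$
In particular $x_{k+1}\in B(0,R)$. The aim is then replaced by $p'=p-(\delta/M)f(x_{k+1})$. By (1.1), (1.2) and (6.2),
$$\|p'\|^2\le\|p\|^2-2\delta\|x_{k+1}\|^2/Q+5\delta^2 .$$
If $\|p\|\ge r_0+2\delta$, then $\|x_{k+1}\|\ge r_0$, and so $\|p'\|^2\le\|p\|^2-\delta^2$. Otherwise $\|p'\|\le r_0+3\delta$. In view of (6.1), this completes the induction.

The same two cases show that each cell is used at most $R^2/\delta^2$ times with $\|p\|>r_0+3\delta$. There are finitely many cells. Hence, by (6.1) and (6.2), $\|x_k\|\le2\sqrt{Q\delta}$ for all but finitely many $k$.

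*The lower bound.* Fix orthonormal vectors $b_1,b_2$, put $s=\frac13\sqrt{Q\delta}$, and define
$$F_\pm(x)=\tfrac\alpha2\|x\|^2+\max\Big\{\tfrac\alpha2\|x\|^2+\tfrac M2|\langle x,b_1\rangle|,\ \ \alpha s\big(2s\mp\langle x,b_2\rangle\big)\Big\}.$$
Let $f_\pm$ be a selection of $\partial F_\pm$. It is strongly monotone with constant $\alpha$. At $u_\pm=\pm sb_2$ the second term of the maximum is strictly larger, so $f_\pm(u_\pm)=0$ and (1.1) holds. On $B(u_\pm,R)$ we have
$$\|f_\pm(x)\|\le\max\{2\alpha\|x\|+M/2,\ \alpha R\}\le M,$$
so (1.2) holds.

If $|\langle x,b_1\rangle|\ge\delta$, then the first term of the maximum exceeds the second by at least $M\delta/2-5\alpha s^2/2>0$. Hence $f_+(x)=f_-(x)$ at such points.

Start at $x_0=\delta b_1$, which is within $R/4$ of both solutions by (6.1). At each step choose the error $\pm\delta b_1$ so that $|\langle x_{k+1},b_1\rangle|\ge\delta$. The resulting sequence is a trajectory for both $f_+$ and $f_-$. Since $\|u_+-u_-\|=2s$, we have $\limsup\|x_k-u_\pm\|\ge s$ for one of the two signs. Theorem 1.4 is proved. ∎
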